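# Noise-Free Interactions Without Unique Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Milzman and Lyzinski found that, in a linear noise-free interaction of two standard Gaussian predictors, the predictor with the smaller coefficient has no $I_\cap^{\min}$ unique information. We ask which other interactions $T=g(X,Y)$ leave $X$ without unique information, in the strong sense that a channel applied to $Y$ reproduces the joint law of $(X,T)$.

Take any predictors with a joint density, and any channel carrying the law of $Y$ to that of $X$. We show that the channel does this for some measurable kernel $g$ that is nondecreasing in $y$ and has a uniformly distributed target. If the channel has a positive density, that kernel is almost surely unique.

We then study the sigmoidal switch $T=Y/(1+e^{\alpha-X})$ with standard normal predictors of correlation $\rho$. The $I_\cap^{\min}$ unique information of $X$ was known to tend to zero as $\alpha\to-\infty$. We prove that it is exactly zero below a threshold depending on $\rho$. The BROJA unique information is exactly zero for all sufficiently negative $\alpha$ if $\rho=0$, and positive for every $\alpha$ if $\rho\neq0$.

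## I. Introduction

A partial information decomposition (PID) divides the information that two predictors carry about a target into redundant, unique and synergistic atoms [1]. The synergy and the unique information of $X$ add up to $I(T;X|Y)$. When synergy is used to nominate edges in a network, much therefore depends on how a PID treats the weaker predictor.

Milzman and Lyzinski [2] studied this for noise-free interactions $T=g(X,Y)$ of Gaussian predictors. For $T=aX+bY$ with $0<a<b$ they obtained $U_X^{\min}=0$, although $T$ does depend on $X$. They attributed the zero to a known weakness of $I_\cap^{\min}$, which compares amounts of information rather than their content. For nonlinear kernels, including the sigmoidal switch of their simulations, they obtained a zero only in the limit where $X$ loses its influence.

In the linear Gaussian case the zero has a stronger cause. A rescaled, noisy copy of $Y$ has the same joint law with $T$ as $X$ has, so it can replace $X$ in any decision problem about $T$. This suggests a question.

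> Which noise-free interactions allow one predictor to be simulated from the other?

One might expect this to be an accident of Gaussian algebra. Theorem 1 shows otherwise. Every channel with the right output law performs the simulation for some monotone kernel with a continuously distributed target, and a channel with a positive density determines that kernel up to relabeling. The linear kernels are the ones that belong to Gaussian channels. It follows that a small compactly supported change of a linear kernel destroys the simulation while leaving $U_X^{\min}=0$ (Corollary 2).

The sigmoidal switch shows both behaviors (Theorem 3). When the switch is on with high enough probability, $U_X^{\min}$ is exactly zero. For independent predictors this zero comes from a simulation, which rests on a multiplicative factorization of the normal law (Theorem 4). For correlated predictors no simulation exists.

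## II. Previous Work

### A. Vanishing unique information

Simulation of one observation from another is Blackwell's order [3]. Bertschinger et al. [4] proved, for finite alphabets, that it characterizes the zeros of their unique information, now called BROJA. Pakman et al. [5] extended that measure to continuous variables and estimated it numerically for two noise-free neural models. A recent survey of PID measures is [6].

Exact results concern particular families of laws. Barrett [7] showed that one unique information vanishes in every Gaussian system with a scalar target. Gaussian vector targets are treated in [8], and recently in [9, 10]. Goswami, Merkley and Grover [11] gave sufficient conditions for Poisson and multinomial systems, and asked for a more general characterization. Stable and convolution-closed families followed in [12]. These non-Gaussian results prescribe the law of each predictor given the target. We instead fix the law of the predictors and vary the kernel, with no parametric assumption. We know of no earlier result of this kind.

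### B. Methods

Theorem 1 uses the principle of Crandall and Tartar [13] that maps preserving order and mass do not expand $L^1$ distances. Proposition 3 is an analogue of the classical convolution criterion for location experiments; see [14].

The law of $\log|Y|$, for $Y$ standard normal, is infinitely divisible [15]. The idea of finding factors of such a law by subtracting a small signed measure from its Lévy measure goes back to Cramér [16]. The contour shift that we use to estimate this measure is familiar for the lognormal law [17].

## III. Preliminaries

Logarithms are natural. As in [2], the *kernel* of an interaction is the function $g$. We call a measurable kernel *monotone* if it is nondecreasing in $y$. No condition is placed on its dependence on $x$.

### A. Two unique informations

The specific information $I_X(t)$ is the Kullback–Leibler divergence of the law of $X$ given $T=t$ from the law of $X$. Put $D(t)=I_Y(t)-I_X(t)$. When $I(T;X)$ is finite,
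$$U_X^{\min}=\mathbb E\max(-D(T),0).$$
Suppose that $g$ is $C^1$, is strictly monotone along almost every horizontal and vertical line, and has almost surely nonzero partial derivatives. For predictors with a joint density, the change of variables in the proof of [2, Theorem 1] gives
$$D(t)=\mathbb E\left[\log\frac{p_X(X)}{p_Y(Y)}+\log\frac{|\partial_yg|}{|\partial_xg|}\;\middle|\;T=t\right].\tag{1}$$

The BROJA unique information is $U_X^{\mathrm{BROJA}}=\inf_Q I_Q(T;X|Y)$. The infimum runs over all laws $Q$ with the given $(T,X)$ and $(T,Y)$ marginals.

### B. Simulation

**Definition 1.** Given a channel $K$, draw $X'$ from $K(\cdot\,|Y)$, conditionally independently of $(X,T)$ given $Y$.

- $K$ is *admissible* if $X'$ has the law of $X$.
- $K$ is *positive* if the law of $(X',Y)$ has a strictly positive density $k$ with respect to the product of its marginals.
- $K$ *simulates $X$ for $T$* if $(X',T)$ has the law of $(X,T)$.

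We write $X\preceq_TY$ if some channel simulates $X$ for $T$.

A simulation for $T$ is also a simulation for every function of $T$. The next fact is essentially known [4, 5], and we include a proof for continuous variables.

**Proposition 1.** *We have $U_X^{\mathrm{BROJA}}=0$ if and only if $X\preceq_TY$. In that case, if $I(T;Y)<\infty$, the BROJA and $I_\cap^{\min}$ PIDs both equal*
$$U_X=0,\quad R=I(T;X),\quad U_Y=I(T;Y)-I(T;X),\quad S=I(T;X|Y).\tag{2}$$

*Proof.* If $X\preceq_TY$, the law of $(T,X',Y)$ is a competitor with zero conditional information. Data processing gives $I_X(t)\le I_Y(t)$ for almost every $t$, and (2) follows.

Conversely, let $I_{Q_n}(T;X|Y)\to0$. Draw $X_n'$ from $Y$ using the conditional law under $Q_n$. Then $I_{Q_n}(T;X|Y)$ is the divergence of $Q_n$ from the law of $(T,X_n',Y)$. By Pinsker's inequality, the law of $(X_n',T)$ tends to that of $(X,T)$.

The laws of $(X_n',Y)$ have fixed marginals, so a subsequence converges weakly to the law of some $(X',Y)$. Along it,
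$$\mathbb E\,\phi(X_n')\psi(Y)\to\mathbb E\,\phi(X')\psi(Y)$$
for bounded continuous $\phi$ and bounded measurable $\psi$, by approximation of $\psi$ in $L^1$. Taking $\psi(Y)=\mathbb E[\chi(T)|Y]$ for bounded $\chi$ shows that the limiting channel simulates $X$. ∎

## IV. Monotone Interactions Without Unique Information

### A. Existence and uniqueness

**Theorem 1.** *Let $(X,Y)$ have a joint density, and let $K$ be admissible.*

*(a) There is a monotone kernel $g_K$ such that $T_K=g_K(X,Y)$ is uniform on $[0,1]$ and $K$ simulates $X$ for $T_K$. If $K$ simulates $X$ for the target $T_0$ of a monotone kernel with finitely many values, then $g_K$ can be chosen so that $T_0$ is almost surely a nondecreasing function of $T_K$.*

*(b) Suppose that $K$ is positive, and let $T$ be the target of any monotone kernel. Then $K$ simulates $X$ for $T$ if and only if $T$ is almost surely a nondecreasing function of $T_K$. In particular, $T_K$ is almost surely unique.*

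If $K$ is the true conditional law of $X$ given $Y$, one can take $T_K=F_Y(Y)$. This is the univariate signal that [2] calls a false interaction. Positivity cannot be dropped from (b): for exchangeable predictors, the identity channel works for every symmetric kernel.

*Proof.* Replace $X$ and $Y$ by $F_X(X)$ and $F_Y(Y)$. These changes are monotone and almost surely invertible. We may thus assume uniform marginals on $[0,1]$, with joint density $p$. Put $F(y|x)=\int_0^yp(x,s)\,ds$. Then $F(Y|X)$ is uniform and independent of $X$.

*Step 1: a fixed point equation.* Call a measurable set $A$ a *lower set* if its vertical sections are initial intervals. Its *profile* is $u(x)=\mathbb P(A\,|X=x)$, where we identify $A$ with the event $(X,Y)\in A$.

Let $\mathcal U=\{u\in L^1[0,1]:0\le u\le1\}$. Each $u\in\mathcal U$ is the profile of
$$A_u=\{(x,y):F(y|x)\le u(x)\}.$$
Any other lower set with this profile equals $A_u$ almost surely, because initial intervals are nested. Define $\Phi:\mathcal U\to\mathcal U$ by
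$$\Phi u(x)=\mathbb P(A_u\,|X'=x).$$
The sublevel sets of a monotone kernel are lower sets. Hence $K$ simulates $X$ for its target exactly when the profiles of all its sublevel sets are fixed by $\Phi$.

The map $\Phi$ preserves order, preserves the mass $\int u$, and fixes $0$ and $1$. For $u,v\in\mathcal U$, put
$$\pi_+(x)=\mathbb P(A_u\setminus A_v\,|X'=x),\qquad \pi_-(x)=\mathbb P(A_v\setminus A_u\,|X'=x).$$
Then $\Phi u-\Phi v=\pi_+-\pi_-$ and $\int(\pi_++\pi_-)=\|u-v\|_1$. Therefore
$$\|\Phi u-\Phi v\|_1=\|u-v\|_1-2\int_0^1\min(\pi_+,\pi_-).\tag{3}$$
In particular, $\Phi$ is continuous.

*Step 2: compactness.* We have $\Phi u(x)=\mathbb E[\Lambda u(Y)|X'=x]$, where
$$\Lambda u(y)=\int_0^1\mathbf 1_{A_u}(x,y)\,p(x,y)\,dx.$$
Replace $p$ in this integral by a nonnegative function $\tilde p$ that is constant on the cells of a finite grid. This changes $\Lambda u$ by at most $\|p-\tilde p\|_1$ in $L^1$, for every $u$. The resulting functions are uniformly bounded and nonincreasing on each grid interval, so they form a relatively compact set by Helly's theorem.

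Since $\|p-\tilde p\|_1$ can be made arbitrarily small, $\Lambda(\mathcal U)$ is totally bounded. Conditional expectation is bounded on $L^1$, so $\Phi(\mathcal U)$ is relatively compact.

*Step 3: existence.* Let $u\le v$ be fixed points. The set
$$\Big\{w:\ u\le w\le v,\ \textstyle\int w=\frac12\int(u+v)\Big\}$$
is nonempty, closed, convex and invariant under $\Phi$. By Schauder's theorem it contains a fixed point.

Start from $0$, $1$ and the profiles of the sublevel sets of $T_0$, if one is given, and bisect repeatedly. This gives fixed points $u_t$ of mass $t$, increasing in $t$, for $t$ in a countable dense set $\mathcal T\subset[0,1]$. Choose versions that are ordered everywhere, and set
$$g_K(x,y)=\inf\{t\in\mathcal T:F(y|x)\le u_t(x)\}.$$
This kernel is monotone, and $\{g_K<t\}\subset A_{u_t}\subset\{g_K\le t\}$ for $t\in\mathcal T$. Since $\mathbb P(A_{u_t})=t$, the target is uniform and $\{T_K\le t\}=A_{u_t}$ almost surely. The conditional distribution functions of $T_K$ given $X=x$ and given $X'=x$ thus agree on $\mathcal T$ for almost every $x$. This proves (a).

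*Step 4: uniqueness.* Let $K$ be positive, and let $u,v$ be fixed points. By (3), $\min(\pi_+,\pi_-)=0$ almost everywhere. Now
$$\pi_+(x)=\mathbb E\big[\mathbf 1_{A_u\setminus A_v}\,k(x,Y)\big]$$
is positive almost everywhere unless $A_u\setminus A_v$ is null, and similarly for $\pi_-$. Hence $u\le v$ or $v\le u$, and there is only one fixed point of each mass.

If $K$ simulates $X$ for $T$, it follows that $\{T\le s\}=\{T_K\le F_T(s)\}$ almost surely for every rational $s$. Thus $T=F_T^{-1}(T_K)$. The converse is immediate. ∎

If $k\ge\delta>0$, then (3) shows that $\Phi$ contracts profiles of equal mass by the factor $1-\delta$. Each level set of $g_K$ can then be computed by iteration.

We can also say which sets occur as sublevel sets.

**Corollary 1.** *Let $(X,Y)$ have a joint density. A lower set $A$ is, up to a null set, a sublevel set of a monotone kernel with uniform target and $X\preceq_TY$ if and only if*
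$$\mathbb E\,\phi\big(\mathbb P(A|X)\big)\le\mathbb E\,\phi\big(\mathbb P(A|Y)\big)\quad\text{for all convex }\phi:\mathbb R\to\mathbb R.$$

*Proof.* Write $u(X)=\mathbb P(A|X)$ and $v(Y)=\mathbb P(A|Y)$. The fixed point equation reads $u(X')=\mathbb E[v(Y)|X']$, so necessity is Jensen's inequality.

Conversely, by Strassen's theorem [18], the inequalities give a pair $(P,Q)$ with the marginal laws of $u(X)$ and $v(Y)$ and with $\mathbb E[Q|P]=P$. Given this pair, draw $X'$ from the law of $X$ given $u(X)=P$. Independently, draw $Y$ from its law given $v(Y)=Q$. The joint law of $(X',Y)$ defines an admissible channel with $\mathbb E[v(Y)|X']=u(X')$. Apply Theorem 1(a) with $T_0=1-\mathbf 1_A$. ∎

### B. Smoothness and an explicit family

For independent predictors, smooth channels satisfying a sign condition give interactions that are well-behaved in the sense of [2, Condition 1]. We state this for uniform predictors. Composing with the normal distribution function gives the Gaussian case.

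**Proposition 2.** *Let $X,Y$ be independent and uniform on $[0,1]$. Let $K$ be admissible, with $k$ positive and $C^1$ on $[0,1]^2$. Put $G(x,y)=\int_0^yk(x,s)\,ds$, and suppose that $\partial_xG<0$ on $(0,1)^2$. Then $g_K$ can be chosen $C^1$ on $(0,1)^2$, with both partial derivatives positive.*

*Proof.* Here $X$ is independent of $(X',Y)$. The profile $u_t$ of $\{T_K\le t\}$ therefore has a version satisfying
$$u_t(x)=\int_0^1G(x,u_t(s))\,ds\quad\text{for all }x.\tag{4}$$
For $t\ne t'$, the probability density $d=(u_{t'}-u_t)/(t'-t)$ solves $d(x)=\int\kappa(x,s)d(s)\,ds$, where
$$\kappa(x,s)=\int_0^1k\big(x,(1-r)u_t(s)+ru_{t'}(s)\big)\,dr.$$
Thus $\delta\le d\le\max k$, with $\delta=\min k$. It follows that $\kappa$ depends continuously on $(t,t')$ in the uniform norm, including at $t=t'$.

Each $\kappa$ is a transition density from $s$ to $x$, bounded below by $\delta$. It contracts functions of integral zero by $1-\delta$ in $L^1$, so it has a unique stationary density. For two such densities, $d-\tilde d=\kappa(d-\tilde d)+(\kappa-\tilde\kappa)\tilde d$. This gives
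$$\|d-\tilde d\|_1\le\frac{\|\kappa-\tilde\kappa\|_\infty}{\delta},\qquad \|d-\tilde d\|_\infty\le\Big(1+\frac{\max k}{\delta}\Big)\|\kappa-\tilde\kappa\|_\infty.$$
Hence $\partial_tu_t(x)$ exists, is jointly continuous, and is at least $\delta$.

For $0<t<1$ we then have $0<u_t<1$, so (4) shows that $\partial_xu_t$ is continuous and negative. Apply the implicit function theorem to $u_t(x)=y$. ∎

**Example 1.** Let $k(x,y)=1+\varphi(x)(1-2y)$, where $\varphi\in C^1[0,1]$, $\int\varphi=0$, $|\varphi|<1$ and $\varphi'<0$. Then $G=y+\varphi(x)y(1-y)$. Substitution in (4) shows that $T_K$ is defined by
$$Y=T_K+\beta(T_K)\varphi(X),$$
where $\beta(t)$ is the nonnegative root of $\beta+\|\varphi\|_2^2\beta^2=t(1-t)$.

No kernel in this infinite-dimensional family has the form $\chi(f_1(x)+f_2(y))$ with $C^1$ functions. Indeed, $\partial_xg/\partial_yg=-\beta(g)\varphi'(x)$, so $\beta(g)$ would be a positive function of $x$ times a positive function of $y$. Its maximizers would then form a product set, whereas they form the strictly decreasing curve $g=1/2$.

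## V. Example: Linear and Separable Interactions

### A. Rigidity of the linear Gaussian kernel

Let $X,Y$ be jointly standard normal with correlation $\rho\in(-1,1)$. Let $L=aX+bY$ with $0<a<b$. Consider the channel $K_0$ given by
$$X'=rY+\sqrt{1-r^2}\,Z,\qquad r=\frac{a+\rho b}{b+\rho a}\in(-1,1),$$
where $Z$ is independent standard normal noise. Comparing covariances shows that $K_0$ simulates $X$ for $L$. It is positive, so $T_{K_0}=F_L(L)$. A thin band of level lines already determines this kernel.

**Theorem 2.** *In this setting, let $T$ be the target of a monotone kernel. Suppose that, for all $s$ in a nonempty open interval, $\{L\le s\}$ is almost surely a sublevel event of $T$. Then $X\preceq_TY$ if and only if $T$ is almost surely a nondecreasing function of $L$.*

*Proof.* Suppose that $K$ simulates $X$ for $T$. Fix a Borel set $B$, and put $\psi=K(B|\cdot)-K_0(B|\cdot)$. Both channels reproduce $\mathbb P(X\in B,\,L\le s)$ on the interval. Hence $\mathbb E[\psi(Y)|L=s]=0$ there.

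Given $L=s$, the variable $Y$ is normal with a fixed positive variance and a mean that is a nonzero multiple of $s$. A Gaussian convolution of the bounded function $\psi$ thus vanishes on an interval. It is real analytic, so it vanishes everywhere, and $\psi=0$ almost everywhere.

Letting $B$ run through the half-lines with rational endpoints gives $K=K_0$. Theorem 1(b) now applies. The converse is immediate. ∎

**Corollary 2.** *For the same predictors, let $g=ax+by+\eta h(x,y)$, where $h\not\equiv0$ is smooth with compact support. For all sufficiently small $\eta\ne0$,*
$$U_X^{\min}=0\qquad\text{and}\qquad U_X^{\mathrm{BROJA}}>0.$$

*Proof.* For small $\eta$ both partial derivatives are positive. There is a $t_0$, independent of $|\eta|\le1$, such that $\{g\le t\}=\{L\le t\}$ for $|t|>t_0$.

If $T$ were a function of $L$, then $h$ would be constant on almost every line $ax+by=s$, and hence zero. Theorem 2 and Proposition 1 therefore give $U_X^{\mathrm{BROJA}}>0$.

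By [2, Lemma 1], $D(t)>0$ for all $t$ when $\eta=0$. For $|t|>t_0$ the value $D(t)$ does not depend on $\eta$. By dominated convergence along the level curves, (1) is jointly continuous in $(\eta,t)$. Thus $D$ also stays positive on $[-t_0,t_0]$ for small $\eta$. ∎

### B. Sums and products of independent predictors

**Proposition 3.** *Let $X$ and $Y$ be independent, where $X$ may be a vector, and let $T=f_1(X)+f_2(Y)$. Then $X\preceq_TY$ if and only if $f_2(Y)$ has the law of $f_1(X)+W$ for some $W$ independent of $X$. The same holds with products in place of sums, if $f_1(X)$ and $f_2(Y)$ are almost surely nonzero.*

*Proof.* Suppose that $(X',T)$ has the law of $(X,T)$. The variable $W=f_2(Y)-f_1(X')$ is independent of $X$, and
$$f_1(X)+W=T-f_1(X')\overset{d}{=}T-f_1(X)=f_2(Y).$$

Conversely, take a copy $X'$ of $X$ and an independent $W$. Draw $Y$ from its law given $f_2(Y)=f_1(X')+W$, and take $X$ independent of all three. Then $T=f_1(X)+f_1(X')+W$ is symmetric in $X$ and $X'$, so the channel from $Y$ to $X'$ is a simulation.

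Only the abelian group structure was used, so the proof covers products. ∎

A law is *self-decomposable* if, for every $c\in(0,1)$, its dilation by $c$ is one of its convolution factors [19]. Stable, gamma and Laplace laws are examples. Proposition 3 identifies this as the property of the normal law behind the linear result at $\rho=0$.

**Corollary 3.** *Let $X,Y$ be independent and identically distributed. Then $X\preceq_TY$ for every $T=aX+bY$ with $0<a<b$ if and only if their law is self-decomposable.*

## VI. Exact Vanishing for Sigmoidal Interactions

Write $\sigma(x)=1/(1+e^{-x})$. For the kernel $y\,\sigma(x-\alpha)$, [2, Proposition 7] states that $U_X^{\min}\to0$ as $\alpha\to-\infty$. In fact the limit is reached at a finite value of $\alpha$.

**Theorem 3.** *Let $X,Y$ be jointly standard normal with correlation $\rho\in(-1,1)$, and let $T=Y\sigma(X-\alpha)$.*

*(a) There is a real $\alpha_0(\rho)$ such that, for $\alpha\le\alpha_0(\rho)$,*
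$$U_X^{\min}=0,\qquad U_Y^{\min}=\mathbb E\log(1+e^{X-\alpha})-\mathbb E\log|Y|.$$
*For $\alpha\ge10$ we have $U_X^{\min}>0$.*

*(b) If $\rho=0$, then $X\preceq_TY$, and so $U_X^{\mathrm{BROJA}}=0$, for all sufficiently negative $\alpha$.*

*(c) If $\rho\ne0$, then $U_X^{\mathrm{BROJA}}>0$ for every $\alpha$.*

Part (a) is proved in Supplement A. Part (b) follows from Proposition 3 and the case $n=1$ of the next theorem.

**Theorem 4.** *For each $n\ge1$ there is a real $\alpha_n$ with the following property. Let $X_1,\dots,X_n$ be independent standard normal variables, let $\alpha\le\alpha_n$, and put*
$$H=\frac1n\sum_{j=1}^n\sigma(X_j-\alpha).$$
*Then $HW$ is standard normal for some $W$ independent of $H$.*

Put $\epsilon=e^\alpha$ and $M(s)=\mathbb EH^s$. The following estimate is proved in Supplement B.

**Lemma 1.** *The function $M$ is entire. For all sufficiently small $\epsilon$ it has no zeros in $\operatorname{Re}s\ge-1$, and there*
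$$|(\log M)''(s)|\le C\epsilon^2\big(1+\epsilon|s+1|\big)^{-3/2},$$
*where $C$ depends only on $n$.*

*Proof of Theorem 4.* Let $\Psi=(\log M)''$, and define the real function
$$m(u)=\frac1{2\pi}\int_{\mathbb R}\Psi(-1+iv)\,e^{(-1+iv)u}\,dv.$$
Lemma 1 gives $|m(u)|\le C\epsilon e^{-u}$. By Fubini's theorem and Cauchy's formula for the half-plane,
$$\int_0^\infty e^{-su}m(u)\,du=\frac1{2\pi}\int_{\mathbb R}\frac{\Psi(-1+iv)}{s+1-iv}\,dv=\Psi(s)\qquad(\operatorname{Re}s>-1).$$

For standard normal $Y$ we have $\mathbb E|Y|^s=2^{s/2}\Gamma(\frac{s+1}2)/\sqrt\pi$. Hence
$$\frac{d^2}{ds^2}\log\mathbb E|Y|^s=\sum_{j\ge0}\frac1{(s+2j+1)^2}=\int_0^\infty e^{-su}\frac{u}{2\sinh u}\,du.$$
Since $u/(2\sinh u)\ge e^{-u}/2$, the function $\nu(u)=u/(2\sinh u)-m(u)$ is nonnegative and integrable on $(0,\infty)$ once $C\epsilon\le1/2$. Integrating twice from $s=0$ gives, for a real constant $c$,
$$\log\frac{\mathbb E|Y|^s}{M(s)}=cs+\int_0^\infty\big(e^{-su}-1+su\big)\frac{\nu(u)}{u^2}\,du.$$

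On the imaginary axis, the right side is the Lévy–Khintchine exponent of an infinitely divisible variable $Z$ [19]. Taking $Z$ independent of $H$, we get $\log|Y|\overset d=\log H+Z$. Let $W=\pm e^Z$, with an independent fair sign. ∎

*Proof of Theorem 3(c).* Changing the sign of $Y$, we may assume $\rho>0$. Put $V=\log|T|$, and suppose that $X\preceq_TY$. The laws of $V$ given $X$ are then mixtures of the laws of $V$ given $Y$. For every interval $J$,
$$\mathbb P(V\in J\,|X=x)\le\sup_{y\ne0}\mathbb P(V\in J\,|Y=y).\tag{5}$$
This holds for almost every $x$, and by continuity for every $x$.

Fix $\delta>0$. Let $J_x$ be the interval of length $\delta$ centered at $\log|\rho x|+\log\sigma(x-\alpha)$. As $x\to-\infty$, its center tends to $-\infty$. Also $Y/(\rho x)\to1$ in probability given $X=x$, so the left side of (5), with $J=J_x$, tends to $1$.

Given $Y=y$, the law of $X$ is $N(\rho y,1-\rho^2)$. There are two cases.

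- If $y\ge1$, then $X\ge0$ with probability at least $1/2$, and then $V\ge\log\sigma(-\alpha)$. So $\mathbb P(V\in J_x|Y=y)\le1/2$ for very negative $x$, uniformly in $y$.
- If $y<1$, then $X>1$ with probability at most $1/2$. On $(-\infty,1]$, the slope of $\log\sigma(\cdot-\alpha)$ is at least $\sigma(\alpha-1)$. Thus
$$\mathbb P(V\in J_x\,|Y=y)\le\frac12+\frac{\delta}{\sigma(\alpha-1)\sqrt{2\pi(1-\rho^2)}}.$$

For small $\delta$ this contradicts (5). Proposition 1 completes the proof. ∎

Theorem 4 also covers the uncorrelated version of the star-shaped Network A of [2].

**Corollary 4.** *Let $Y,X_1,\dots,X_n$ be independent standard normal variables, let $\alpha\le\alpha_n$, and let $T=Y\sum_j\sigma(X_j-\alpha)$. Then $(X_1,\dots,X_n)\preceq_TY$. In particular, $X_j\preceq_TY$ for each $j$.*

*Proof.* Apply the product form of Proposition 3 to $T/n=HY$. ∎

Each edge $(X_j,Y)$ then receives the synergy $I(T;X_j|Y)$ under both $I_\cap^{\min}$ and BROJA. No PID with nonnegative unique information can assign it more.

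## VII. Concluding Thoughts

A predictor can enter a smooth nonlinear kernel everywhere and still have no unique information. Monotone interactions of this kind are plentiful, since every admissible channel produces one. They are also rigid, since a positive channel leaves no freedom beyond relabeling or merging values of the target.

The authors of [2] expected the continuous BROJA and $I_\cap^{\min}$ decompositions to behave alike. For their sigmoidal kernel with $\alpha$ sufficiently negative, the two coincide when $\rho=0$ and differ when $\rho\ne0$.

The thresholds $\alpha_0(\rho)$ and $\alpha_n$ are not explicit. We have not shown that the values of $\alpha$ with zero unique information form a half-line. Nor have we decided whether, at $\rho=0$, they include the value $\alpha=0$ used in Experiment I of [2].

## References

1. P. L. Williams and R. D. Beer, Nonnegative decomposition of multivariate information, arXiv:1004.2515.
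2. J. Milzman and V. Lyzinski, Signed and unsigned partial information decompositions of continuous network interactions, arXiv:2112.12316.
3. D. Blackwell, Equivalent comparisons of experiments, *Ann. Math. Statist.* 24 (1953).
4. N. Bertschinger, J. Rauh, E. Olbrich, J. Jost and N. Ay, Quantifying unique information, *Entropy* 16 (2014).
5. A. Pakman et al., Estimating the unique information of continuous variables, arXiv:2102.00218.
6. A. Liardi et al., The mathematical landscape of partial information decomposition, arXiv:2603.06678.
7. A. B. Barrett, Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems, *Phys. Rev. E* 91, 052802 (2015).
8. P. Venkatesh and G. Schamberg, Partial information decomposition via deficiency for multivariate Gaussians, arXiv:2105.00769.
9. O. Sheelo, T. Golan and A. Pakman, Gaussian BROJA partial information decomposition in closed form, arXiv:2610.13464.
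10. A. Kolchinsky, Redundancy and synergy in multivariate Gaussians via the Blackwell order, arXiv:2610.07360.
11. C. Goswami, A. Merkley and P. Grover, Computing unique information for Poisson and multinomial systems, arXiv:2305.07013.
12. C. Goswami and A. Merkley, Analytically deriving partial information decomposition for affine systems of stable and convolution-closed distributions, *NeurIPS* (2024).
13. M. G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, *Proc. Amer. Math. Soc.* 78 (1980).
14. E. L. Lehmann, Comparing location experiments, *Ann. Statist.* 16 (1988).
15. I. Pinelis, The exp-normal distribution is infinitely divisible, arXiv:1803.09838.
16. H. Cramér, On the factorization of certain probability distributions, *Ark. Mat.* 1 (1949).
17. J. A. Gubner, A new formula for lognormal characteristic functions, *IEEE Trans. Veh. Technol.* 55 (2006).
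18. V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* 36 (1965).
19. K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press (1999).
20. H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22 (1976).
21. O. Thorin, On the infinite divisibility of the lognormal distribution, *Scand. Actuar. J.* (1977).

## Supplemental Material

### A. Specific information for the sigmoidal kernel

We prove Theorem 3(a). The substitution $(Y,T,\rho)\mapsto(-Y,-T,-\rho)$ lets us consider only $t>0$, with $\rho$ of either sign.

Put $w=e^{\alpha-x}$. The level curve $T=t$ is $y=t(1+w)$, and on it $\partial_xg/\partial_yg=tw$. Write $\mathbb E_t$ for expectation given $T=t$. Then (1) becomes
$$D(t)=\mathbb E_t\big[\tfrac12(Y^2-X^2)+X\big]-\alpha-\log t.\tag{6}$$
The conditional density $q$ of $X$ is proportional to $(1+w)e^{-Q/2}$, where
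$$Q=y^2+\frac{(x-\rho y)^2}{1-\rho^2}.$$
Since $dy/dx=-tw$,
$$-(\log q)'=\frac{x-\rho y-tw(y-\rho x)}{1-\rho^2}+\frac w{1+w}.\tag{7}$$

**Very negative $\alpha$.** Fix $\kappa\in(|\rho|,1)$. Below, $c,C>0$ and the required size of $|\alpha|$ depend only on $\rho$ and $\kappa$. We claim that
$$\mathbb E_tX^2\le\kappa^2(1+e^\alpha)^2\,\mathbb E_tY^2+C\qquad\text{for all }t>0.\tag{8}$$
The region $|x|\le\kappa y$ needs no argument, so two regions remain.

*The region $x>\kappa y$.* This is a half-line $(x_+,\infty)$ with $0<x_+\le\kappa(1+e^\alpha)t$. On it,
$$x-\rho y\ge(1-|\rho|/\kappa)x,\qquad|y-\rho x|\le2x/\kappa,\qquad tw\le xe^{\alpha-x}/\kappa\le e^\alpha/\kappa.$$
So (7) gives $-q'\ge cxq$. Integrating by parts,
$$\int_{x_+}^\infty(x^2-x_+^2)\,q\,dx\le\frac2c\int_{x_+}^\infty(x-x_+)(-q')\,dx\le\frac2c.$$
Also $x_+\le\kappa(1+e^\alpha)Y$, because $Y\ge t$.

*The region $B=\{x<-\kappa y\}$.* If $\kappa t\ge|\alpha|\ge1$, then for $x<0$ we have $\kappa y\ge|\alpha|(1+e^{|x|-|\alpha|})\ge|x|$. So $B$ is empty.

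Suppose instead that $t<|\alpha|/\kappa$. For $|x-\rho t|\le1$ we have $w\le e^{1-(1-|\rho|/\kappa)|\alpha|}$, so $(1+t^2)w\le1$ for large $|\alpha|$. On this interval, then, $y^2\le t^2+3$ and $|x-\rho y|\le2$. Hence
$$\int_{\mathbb R}(1+w)e^{-Q/2}\,dx\ge ce^{-t^2/2}.$$
On $B$ we have $Q\ge t^2+cx^2$ and $w\le e^{|x|}$. Therefore $\int_Bx^2q\,dx\le C$, and (8) is proved.

Choose $\eta>0$ with $(1+\eta)\kappa^2(1+e^\alpha)^2\le1-\eta$ for all sufficiently negative $\alpha$. Insert (8) and the bound $X\ge-\eta X^2/2-1/(2\eta)$ in (6). Since $Y\ge t$,
$$D(t)\ge\tfrac\eta2t^2-\log t+|\alpha|-C\ge|\alpha|-C',$$
with $C'$ independent of $t$ and $\alpha$. Thus $D>0$ for large $|\alpha|$, and $U_X^{\min}=0$. Then $U_Y^{\min}=\mathbb ED(T)=\mathbb E\log|\partial_yg/\partial_xg|$, which is the stated expression.

**The case $\alpha\ge10$.** By the symmetry above we may assume $\rho\le0$. Take $t=1$, so that $tw=y-1$, and put $m=\mathbb E_1X$. Expression (7) has mean zero under $q$. This gives
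$$\mathbb E_1Y^2\le2|m|+2\,\mathbb E_1Y+\mathbb E_1\big[Y\max(-X,0)\big]+1.$$
For $x<0$ we have $y\ge e^{\alpha+|x|}\ge4|x|$. Also $2y\le y^2/4+4$. Hence $\frac12\mathbb E_1Y^2\le2|m|+5$, and (6) gives
$$D(1)\le5+3|m|-\tfrac12m^2-\alpha\le\tfrac{19}2-\alpha<0.$$
Near $t=1$, the function $D$ is continuous and the density of $T$ is positive. So $U_X^{\min}>0$. ∎

### B. Proof of Lemma 1

Put $x_j=-X_j$ and $\xi_j=e^{x_j}$, and let $\bar\xi$ be the average of the $\xi_j$. Then $H=\frac1n\sum_j(1+\epsilon\xi_j)^{-1}$. Jensen's inequality gives $1\le H^{-1}\le1+\epsilon\bar\xi$, so $M$ is entire. Set
$$\ell=-\epsilon^{-1}\log H,\qquad z=\epsilon(s+1),\qquad N(z)=M(s)=\mathbb E\big[H^{-1}e^{-z\ell}\big].$$
We must show that $N\ne0$ and $|(\log N)''|\le C(1+|z|)^{-3/2}$ on $\operatorname{Re}z\ge0$. We assume $\alpha\le-10$ throughout. All constants depend only on $n$.

**Large $z$.** By conjugation, we may write $z=n\lambda e^{i\theta}$ with $0\le\theta\le\pi/2$ and $\lambda$ large.

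*Shifting the contours.* As a function of $(x_1,\dots,x_n)$, $H$ is holomorphic near the tube $|\operatorname{Im}x_j|\le\pi/2$. On the tube,
$$\big(1+\epsilon\max_j|e^{x_j}|\big)^{-2}\le\operatorname{Re}H\le|H|\le1.$$
For fixed $z$, the integrands below thus grow at most exponentially. We may therefore replace each $x_j$ by $x_j-i\theta$ in the Gaussian integral. For $d=0,1,2$,
$$N^{(d)}(z)=e^{n\theta^2/2}\,\mathbb E\Big[e^{i\theta\sum_jx_j}\,\tilde H^{-1}(-\tilde\ell)^d\,e^{-z\tilde\ell}\Big],\tag{9}$$
where a tilde means that each $\xi_j$ is replaced by $e^{-i\theta}\xi_j$.

*A bound on the integrand.* From $|\log\tilde H|\le|1-\tilde H|/\operatorname{Re}\tilde H$ and $|1-\tilde H|\le\epsilon\max_j\xi_j$, we get
$$|\tilde H^{-1}\tilde\ell^{\,d}|\le\prod_j(1+\xi_j)^8.$$
Let $\omega(\xi)=\xi/(1+\epsilon\xi)^2$, and let $\bar\omega$ be the average of the $\omega(\xi_j)$. Since $1+\epsilon\xi\cos\theta\le|1+\epsilon\xi e^{-i\theta}|\le1+\epsilon\xi$,
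$$-\log|\tilde H|\ge1-|\tilde H|\ge\epsilon\bar\omega\cos\theta,\qquad\arg\tilde H\ge\operatorname{Im}\tilde H\ge\epsilon\bar\omega\sin\theta.$$
It follows that
$$\operatorname{Re}(z\tilde\ell)=\frac{n\lambda}\epsilon\big(-\cos\theta\log|\tilde H|+\sin\theta\arg\tilde H\big)\ge n\lambda\bar\omega.$$
The integrand in (9) is thus bounded by $\prod_jf(\xi_j)$, where $f(\xi)=(1+\xi)^8e^{-\lambda\omega(\xi)}$.

*Large values of $\xi_j$.* Let $\xi=e^x$ with $x$ standard normal. Put $\tau=\lambda^{-3/4}$ and
$$\mathcal L=\mathbb Ee^{-\lambda\xi}\ge e^{-1}\,\mathbb P(\xi\le1/\lambda)\ge e^{-C\log^2\lambda}.$$
Since $\omega(\xi)\ge\xi-2\xi^2$ and $\lambda\tau^2\le1$,
$$\mathbb E[f(\xi);\,\xi\le\tau]\le C\mathcal L.\tag{10}$$
We also claim that
$$\mathbb E[f(\xi);\,\xi>\tau]\le C\lambda^{-3}\mathcal L.\tag{11}$$

The function $\omega$ increases on $(0,1/\epsilon]$ and is invariant under $\xi\mapsto1/(\epsilon^2\xi)$. On $\tau<\xi<1/(\epsilon^2\tau)$ it is therefore at least $\tau/4$. This range contributes at most $Ce^{-\lambda^{1/4}/4}$, which is $O(\lambda^{-3}\mathcal L)$.

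On the remaining range, substitute $\xi=1/(\epsilon^2\xi')$ with $\xi'\le\tau$, that is, $x=2|\alpha|-x'$. The normal density at $x$ is $(\epsilon\xi')^{2|\alpha|}$ times the density at $x'$, and $1+\xi\le2(\epsilon\xi')^{-2}$. Since $2|\alpha|-16\ge4$, this range contributes at most
$$2^8\tau^4\,\mathbb E[f(\xi');\,\xi'\le\tau]\le C\lambda^{-3}\mathcal L.$$
This proves (11). By (10) and (11), the event $\max_j\xi_j>\tau$ contributes $O(\lambda^{-3}\mathcal L^n)$ to (9).

*The main term.* When $\max_j\xi_j\le\tau$, we have $\tilde H=1+O(\tau)$ and $\tilde\ell=e^{-i\theta}\bar\xi+O(\tau^2)$. Hence $z\tilde\ell=\lambda\sum_j\xi_j+O(\lambda^{-1/2})$. This gives
$$|N'(z)|\le C\tau\mathcal L^n,\qquad|N''(z)|\le C\tau^2\mathcal L^n,\tag{12}$$
and
$$N(z)=e^{n\theta^2/2}\mathcal L^n\Big(\big(\mathbb E_\lambda e^{i\theta x}\big)^n+O(\lambda^{-1/2})\Big).$$
Here $\mathbb E_\lambda$ refers to the density proportional to $e^{-x^2/2-\lambda e^x}$. The restriction $\xi\le\tau$ was removed using (11) and $e^{-\lambda\xi}\le f(\xi)$.

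The Brascamp–Lieb variance inequality [20] says that a density proportional to $e^{-P}$, with $P''>0$, has variance at most $\mathbb E[1/P'']$. Thus $\operatorname{Var}_\lambda x\le\mathbb E_\lambda(1+\lambda\xi)^{-1}$. For each fixed $A>0$,
$$\mathbb P_\lambda(\lambda\xi\le A)\le e^{2A}\,\frac{\mathbb P(\xi\le A/\lambda)}{\mathbb P(\xi\le2A/\lambda)}\longrightarrow0\qquad(\lambda\to\infty).$$
So the variance tends to zero, and $|\mathbb E_\lambda e^{i\theta x}|\ge1-\frac12\theta^2\operatorname{Var}_\lambda x$ tends to $1$.

There is therefore a $z_0$, independent of $\alpha\le-10$, such that $|N(z)|\ge\mathcal L^n/2$ for $|z|\ge z_0$. Together with (12), this gives
$$|(\log N)''|=\Big|\frac{N''}N-\Big(\frac{N'}N\Big)^2\Big|\le C\tau^2\le C'|z|^{-3/2}.$$

**Bounded $z$.** We have $0\le\ell\le\bar\xi$. As $\epsilon\to0$, we have $\ell\to\bar\xi$ and $H\to1$. By dominated convergence, $N$, $N'$ and $N''$ converge uniformly on the half-disc $\operatorname{Re}z\ge0$, $|z|\le z_0$, to bounded limits. The limit of $N$ is $(\mathbb Ee^{-z\xi/n})^n$.

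The lognormal law is infinitely divisible [21], and the Laplace transform of an infinitely divisible law on $[0,\infty)$ has no zeros in $\operatorname{Re}z\ge0$ [19]. For all sufficiently small $\epsilon$, then, $N$ is uniformly bounded away from zero on the half-disc, and $(\log N)''$ is uniformly bounded there. ∎
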